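# A Short Proof of Gene-Level Sparsity and Consistency for Integrative Analysis using Compound Bridge Penalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In integrative analysis, prognosis data on several cancer subtypes are fitted together, searching for genes that matter in at least one subtype. Liu et al. (2013) proposed a compound bridge penalty for this purpose. They stated a bound on model size, an estimation rate, selection consistency, and a limiting distribution. In this note, corrected forms of all four statements are given a short, self-contained proof for global minimizers. The proof rescales one gene at a time and compares the penalty with one of its chords. It assumes fixed numbers of subtypes and true associations, bounded gene sizes and censoring weights, subgaussian errors independent of the covariates and weights, a sparse Riesz condition, and suitable tuning. With equal penalty weights, the original Riesz rank $(3+4C)q$ and size bound $(2+4C)q$ are obtained, size being counted in genes. With unequal penalty weights, $C$ is enlarged. Counterexamples show that the printed statements need correction.

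## 1 Introduction

Subtypes of a cancer may share some prognostic genes and differ in others. Liu et al. (2013) describe each subtype by an AFT (accelerated failure time) model and estimate all the models together. Their penalty adds up the norms of a gene's coefficient vectors over the subtypes and raises the sum to a power $\gamma\in(0,1)$. Their Theorem 7.1 bounds the size of the selected model and the estimation error. Their Theorem 7.2 adds selection consistency and a limiting distribution.

The size bound carries the difficulty, because the design is controlled only on small sets of genes. For this bound, Liu et al. refer to the proof of Theorem 1 in Zhang and Huang (2008). That proof concerns the Lasso and uses the constant slope of its penalty, which a bridge penalty does not have. Wei and Huang (2010) extend it to the group Lasso. The group bridge theory of Huang et al. (2009) does not cover models with many more groups than observations (Huang et al. 2012). Hu et al. (2017) give recovery bounds for a related penalty in a noiseless model. Zhang et al. (2015) return to integrative AFT analysis, but treat local minimizers and leave out the bridge. The closest work is Zhang and Zhang (2012), on global minimizers with coordinatewise concave penalties. They verify a null consistency condition, derive error bounds through restricted invertibility factors, and then count false selections.

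The proof given here needs no Lasso theorem, null consistency condition or invertibility factor. Probability enters the size bound through a single union bound. The rest is a deterministic argument in three short steps, from which the rate and selection consistency follow in a few lines each.

Most of the ingredients are known.

- Lower bounds on nonzero bridge coefficients appear in Chen et al. (2010). Such gaps are used for global minimizers by Pan and Zhang (2013) and Fan and Lv (2014). Ghosh et al. (2026) use a minimum cost per false selection for an adaptive logarithmic penalty.
- A union bound over all models is standard for $\ell_0$ penalties (Birgé and Massart 2001). The Gaussian averaging used with it is as in Hsu et al. (2012).
- Sorting small coefficients into batches comes from Candès et al. (2006); see also Bickel et al. (2009).
- Counting large false coefficients by their penalty, and small ones by their gradient, follows Zhang and Zhang (2012).
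- The limiting distribution is derived along the lines of Knight and Fu (2000) and Huang et al. (2009), with minimizers compared as in Hjort and Pollard (1993).

This note adds a cutoff between large and small genes that is defined by the estimate itself, and the inequality (11), which counts small genes using gradient and penalty together. These give the constant $(2+4C)q$ for every $\gamma$, with no condition on signal strength.

The two theorems cannot be proved exactly as printed. Apart from repairs of notation and normalization, which are noted where they occur, we make four changes.

1. Model size is counted in genes. Liu et al. describe their result this way in words, but their formula counts gene–subtype pairs.
2. When the penalty weights are unequal, $C$ includes their squared ratio, as in Wei and Huang (2010).
3. Selection consistency is asserted for $\lambda_n\to0$, and the error bound has $\lambda_n^2$ in place of the printed $\lambda_n$.
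4. Gene sizes and censoring weights are assumed bounded.

The four examples in Section 5.2 show, in the same order, that none of these changes can simply be dropped. The theorems and proofs are in Section 5.1.

## 2 Integrative Analysis of Multiple Subtypes

### 2.1 Data and model

Subtype $m=1,\dots,M$ contributes $n^m$ subjects, and $n=\sum_m n^m$. There are $d\ge2$ SNPs, where $d$ may grow with $n$. Subject $i$ of subtype $m$ has covariate vector $x_i^m$ and log failure time
$$T_i^m=\alpha^m+x_i^{m\prime}\beta_0^m+\epsilon_i^m,$$
which may be right censored. Write $y_i^m$ for the observed log time, and $\beta_0$ for the vector of all true regression coefficients.

### 2.2 Weighted least squares

Let $w_i^m$ be the Kaplan–Meier jump attached to this subject (Stute 1996), multiplied by a nonrandom positive factor for its subtype. The natural factor is $n^m$, as in Zhang et al. (2015). It gives $w_i^m=1$ when there is no censoring. Liu et al. (2013) print the factor $n/n^m$, with which bounded covariates cannot satisfy their Riesz condition as $n^m\to\infty$. The proofs below do not depend on the factor.

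Let $\bar x^m$ and $\bar y^m$ be the weighted means in subtype $m$. Let $X^m$ have rows $\sqrt{w_i^m}(x_i^m-\bar x^m)'$, and put $X=\mathrm{diag}(X^1,\dots,X^M)$. Let $Y$ and $\xi$ have entries $\sqrt{w_i^m}(y_i^m-\bar y^m)$ and $\sqrt{w_i^m}\epsilon_i^m$. Censored subjects have weight zero and the covariates are centered, so $X'(Y-X\beta_0)=X'\xi$. The loss $L(\beta)=\|Y-X\beta\|^2/(2n)$ therefore satisfies
$$L(\beta_0+h)-L(\beta_0)=\frac{\|Xh\|^2}{2n}-\frac{\xi'Xh}{n}.\tag{1}$$

### 2.3 Heterogeneity across subtypes

The SNPs form $J\le d$ genes. Gene $j$ is measured in $M_j$ subtypes and has $d_{jk}$ SNPs in subtype $k$. Their coefficients form the block $\beta_{jk}$, and $\beta_j$ collects the blocks of gene $j$. A gene may be active in only some subtypes. Let
$$A_0=\{(j,k):\beta_{0jk}\ne0\},\qquad q=|A_0|,\qquad B_1=\{j:\beta_{0j}\neq0\},$$
and let $B_2$ contain the other genes. Note that $|B_1|\le q$.

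For a set $A$ of genes or pairs, $X_A$ denotes the corresponding columns of $X$. Likewise $b_A$ denotes the corresponding part of a vector $b$, padded with zeros when needed.

## 3 Penalized Gene Selection

### 3.1 Penalty function

Fix $0<\gamma<1$, and let $c_j$ be a fixed positive multiple of $M_j^{1-\gamma}$. The criterion of Liu et al. (2013) can be written as
$$Q(\beta)=L(\beta)+\lambda_n\sum_{j=1}^J N_j(\beta)^\gamma,\qquad N_j(\beta)=\sum_k a_{jk}\|\beta_{jk}\|,\qquad a_{jk}=c_j^{1/\gamma}\sqrt{d_{jk}},$$
with $\lambda_n>0$. It is continuous and coercive, and $\hat\beta$ denotes any measurable global minimizer.

Let $a>0$ and $\kappa\ge1$ be constants with $a\le a_{jk}\le\kappa a$ for all $(j,k)$. They exist when $M$ and the gene sizes are bounded. If all genes have the same size and are measured in all subtypes, as in the simulations of Liu et al., one can take $\kappa=1$.

### 3.2 Rescaling one gene

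Define the size of gene $j$, its penalty, and the negative gradient of the loss by
$$t_j=N_j(\hat\beta),\qquad p_j=\lambda_nt_j^\gamma,\qquad g=X'(Y-X\hat\beta)/n.$$

**Proposition 3.1.** *If $\hat\beta_j\neq0$, then*
$$g_j'\hat\beta_j=\gamma p_j\qquad\text{and}\qquad 2(1-\gamma)p_j\le\|X_j\hat\beta_j\|^2/n.$$

The proof is in the Appendix. The second relation forces every selected gene to pay a penalty of order at least $\lambda_n^{2/(2-\gamma)}$.

### 3.3 Tuning parameter

Put $r_n=\sqrt{\log d/n}$. The two theorems of Liu et al. use, respectively, the following conditions:

**(T1)** $\lambda_n\ge Kr_n$ for a sufficiently large constant $K$;

**(T2)** $\lambda_nr_n^{\gamma-2}\to\infty$.

If $r_n\to0$, then (T1) with any $K>0$ implies (T2). Under either condition, the penalty paid by a selected gene dominates the noise that can be fitted per gene. This allows the two cases to be treated together.

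## 4 Discussion

The argument covers values of $\lambda_n$ well below $r_n$. This matters for the limiting distribution, which requires $\lambda_n=O(n^{-1/2})$ and so falls outside (T1) whenever $d\to\infty$. Neither bounded covariates nor normal errors are needed.

Three limitations are shared with Liu et al. (2013). First, the results concern global minimizers, which an iterative algorithm need not find. Second, selection consistency is at the gene level and does not identify the subtypes in which a gene is active. Third, independence between errors and Kaplan–Meier weights is a strong assumption, since under ordinary random censoring a subject's weight depends on its error. Here that assumption is used only in Lemma 5.3, so any other proof of the lemma's bound could replace it.

## 5 Appendix

### 5.1 Statistical properties and proofs

*Proof of Proposition 3.1.* Replacing $\hat\beta_j$ by $s\hat\beta_j$, with $s\ge0$, changes $Q$ by
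$$f(s)=(1-s)\,g_j'\hat\beta_j+(1-s)^2\frac{\|X_j\hat\beta_j\|^2}{2n}+(s^\gamma-1)p_j .$$
Since $f\ge0=f(1)$, we have $f'(1)=0$, which is the first relation. Substituting it into $f(0)\ge0$ gives the second. ∎

Define
$$D=\sum_{(j,k)\in A_0}d_{jk},\qquad \eta_{nj}=c_j\Big(\sum_k\sqrt{d_{jk}}\|\beta_{0jk}\|\Big)^{\gamma-1}\quad(j\in B_1),\qquad \eta_n=\max_{j\in B_1}\eta_{nj}.$$
The assumptions are numbered as in Liu et al. (2013).

**(A1)** $M$ and $q\ge1$ are fixed, and $\sum_kd_{jk}\le\bar d$ for all $j$ and a constant $\bar d$. The errors are independent, with $\mathrm E\exp(s\epsilon_i^m)\le\exp(\sigma^2s^2/2)$ for all real $s$ and a constant $\sigma$. This is the usual equivalent form of having mean zero and subgaussian tails.

**(A2)** The errors are independent of the covariates and weights, taken jointly. For a constant $W$, $\max_{i,m}w_i^m\le W$ with probability tending to one.

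**(A3)** Let $C=\kappa^2c^*/c_*$ and $q^*=(3+4C)q$, where $0<c_*<c^*$ are constants. With probability tending to one,
$$c_*\|b\|^2\le\|Xb\|^2/n\le c^*\|b\|^2\tag{2}$$
for every $b$ with at most $q^*$ nonzero blocks $b_{jk}$.

**(A4)** Condition (T2) holds, $\lambda_n\to0$, and $\eta_n=O(1)$.

Because $X$ is block diagonal, (2) can be applied within each subtype and summed. It then holds for every $b$ supported on at most $q^*$ *genes*, and is used in that form.

**Theorem 5.1.** *Assume (A1)–(A3), and either (T1) or (T2).*

1. *With probability tending to one, at most $(2+4C)q$ genes have $\hat\beta_j\ne0$ or $\beta_{0j}\neq0$.*
2. *The estimation error satisfies*
$$\|\hat\beta-\beta_0\|^2\le\frac{8D\lambda_n^2\eta_n^2}{c_*^2}+O_p\Big(\frac{\log d}{n}\Big).$$
*It is therefore $O_p(\log d/n)$ if $\lambda_n=O(r_n)$ and $\eta_n=O(1)$.*

The condition $\eta_n=O(1)$ is automatic when the nonzero coefficients are fixed. The first term in part 2 is at most the printed term $256\lambda_n\eta_n^2/c_*^2$ as soon as $D\lambda_n\le32$. The printed remainder also carries the number of selected pairs as a factor, which we read as at least one and do not need.

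**Theorem 5.2.** *Assume (A1)–(A4).*

1. *With probability tending to one, $\hat\beta_{B_2}=0$ and every gene in $B_1$ is selected.*
2. *Suppose also that $B_1$, $\beta_{0B_1}$ and the corresponding $c_j,d_{jk}$ are fixed, and that $2\sqrt n\lambda_n\to\lambda_0\in[0,\infty)$. Suppose that $X_{B_1}'X_{B_1}/n\to\Sigma_1$ in probability, with $\Sigma_1$ nonrandom, and that $Z_n=X_{B_1}'\xi/\sqrt n\to Z$ in distribution. Then*
$$\sqrt n(\hat\beta_{B_1}-\beta_{0B_1})\to\operatorname*{argmin}_u V(u;Z)$$
*in distribution, where*
$$V(u;z)=-2u'z+u'\Sigma_1u+\gamma\lambda_0\sum_{j\in B_1}\eta_{nj}\sum_k\sqrt{d_{jk}}\,\varphi_{jk}(u).$$
*Here $\varphi_{jk}(u)=u_{jk}'\beta_{0jk}/\|\beta_{0jk}\|$ if $\beta_{0jk}\ne0$, and $\varphi_{jk}(u)=\|u_{jk}\|$ otherwise.*

Liu et al. state part 2 for normal errors and normal $Z$. They leave $\lambda_0$ undefined and omit the factor $\sqrt{d_{jk}}$, which can be absorbed into $\lambda_0$ when gene sizes are equal.

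Both proofs rest on one lemma. Let $\Pi_A$ be the orthogonal projection onto the column space of $X_A$. The most noise that can be fitted per gene is
$$R=\max_{A\ne\emptyset}\frac{\|\Pi_A\xi\|^2}{n|A|},$$
where $A$ ranges over sets of genes of every size.

**Lemma 5.3.** *Under (A1) and (A2), $R\le4W\sigma^2\min(r_n^2,1)+O_p(1/n)$.*

*Proof.* Put $v=W\sigma^2$, and condition on covariates and weights with $\max w_i^m\le W$. Then $\mathrm E\exp(b'\xi)\le\exp(v\|b\|^2/2)$ for all $b$. Let $\Pi$ be an orthogonal projection, and let $\nu$ be an independent standard normal vector. Averaging $\exp(\nu'\Pi\xi/\sqrt{2v})$ in the two possible orders gives
$$\mathrm E\exp\Big(\frac{\|\Pi\xi\|^2}{4v}\Big)\le\mathrm E\exp\Big(\frac{\|\Pi\nu\|^2}{4}\Big)=2^{\operatorname{rank}(\Pi)/2}.$$
Since $\operatorname{rank}(\Pi_A)\le\bar d|A|$, Markov's inequality gives, for $x>0$,
$$\mathrm P\{\|\Pi_A\xi\|^2>4v|A|(\log d+\bar d+x)\}\le d^{-|A|}\exp(-x|A|).$$
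There are at most $d^s$ sets of $s$ genes, so these probabilities sum to at most $1/(\exp(x)-1)$. Hence $nR\le4v\log d+O_p(1)$. Taking $\Pi$ to be the identity gives $nR\le\|\xi\|^2\le4vn+O_p(1)$ in the same way. ∎

*Proof of Theorem 5.1.* Write
$$h=\hat\beta-\beta_0,\qquad e=\|Xh\|/\sqrt n,\qquad F=\{j\in B_2:\hat\beta_j\ne0\},\qquad p_F=\sum_{j\in F}p_j.$$
Since $\gamma<1$, we can fix $\delta\in(0,1)$ so small that
$$(1+\delta)^2<(2-\gamma)^2\{2(1-\delta)^{1/\gamma}-1\}.\tag{3}$$

When (2) holds, Proposition 3.1 gives $2(1-\gamma)\lambda_nt_j^\gamma\le c^*t_j^2/a^2$ for every selected gene. Thus, for a constant $c_0>0$,
$$t_j\ge c_0\lambda_n^{1/(2-\gamma)}\quad\text{and}\quad p_j\ge c_0^\gamma\lambda_n^{2/(2-\gamma)}\qquad\text{whenever }\hat\beta_j\neq0.\tag{4}$$
Under (T1) or (T2), $n\lambda_n^{2/(2-\gamma)}\to\infty$. The ratio $\lambda_n^{2/(2-\gamma)}/\min(r_n^2,1)$ is at least $K^{2/(2-\gamma)}$ under (T1), and diverges under (T2). So by Lemma 5.3 and (4), with probability tending to one,
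$$|F|R\le\delta^2p_F.\tag{5}$$
From now on we work on the event where (2) and (5) hold.

If $x>0$, $y,z\ge0$ and $y\ge x-z$, then $x^\gamma-y^\gamma\le\min(z^\gamma,x^{\gamma-1}z)$. The first bound is subadditivity, and the second holds because $y^\gamma\ge x^{\gamma-1}y$ for $y\le x$. Apply this to each $j\in B_1$, with $x=N_j(\beta_0)$, $y=N_j(\hat\beta)$ and $z=N_j(h_{A_0})$. Then (1) and $Q(\hat\beta)\le Q(\beta_0)$ give
$$U:=\frac{e^2}{2}+p_F\le\frac{\xi'Xh}{n}+\lambda_n\min\Big\{\sum_{(j,k)\in A_0}(a_{jk}\|h_{jk}\|)^\gamma,\ \eta_n\sqrt D\,\|h\|\Big\},\tag{6}$$
where the two terms in the minimum use subadditivity and the Cauchy–Schwarz inequality, respectively. Also, $h$ is supported on $B_1\cup F$, so
$$\xi'Xh/n\le e\sqrt{(q+|F|)R}.\tag{7}$$

*Part 1.* We may assume $|F|\ge q$, since otherwise there is nothing to prove. Multiply each block $\beta_{jk}$ by $a_{jk}$, and divide its columns of $X$ by $a_{jk}$. This leaves $F,t_j,p_j,e,R$ unchanged. The bounds in (2) become $c_*/(\kappa a)^2$ and $c^*/a^2$, whose ratio is $C$. So for this part we may assume $a_{jk}=1$ and $C=c^*/c_*$. In particular, $\|h_j\|\le t_j$ for $j\in F$.

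*Step 1: choose a chord.* Define $\tau>0$ by $U=q\lambda_n\tau^\gamma$. Let $\mu=\lambda_n\tau^{\gamma-1}$ be the slope of the chord of $t\mapsto\lambda_nt^\gamma$ over $[0,\tau]$, so that $U=q\mu\tau$.

By (5) and (7), $\xi'Xh/n\le\delta e\sqrt{2p_F}\le\delta U$. Hence (6) and Hölder's inequality give $(1-\delta)U\le q\lambda_n(\|h_{A_0}\|/\sqrt q)^\gamma$. Equivalently,
$$(1-\delta)^{1/\gamma}U\le\mu\sqrt q\,\|h_{A_0}\|.\tag{8}$$
Split $F$ into the large genes $F_1=\{j\in F:t_j>\tau\}$ and the small genes $F_2=F\setminus F_1$. A large gene has $p_j>U/q$, while $p_F\le U$. For a small gene the penalty lies above the chord. Therefore
$$|F_1|\le q,\qquad p_j\ge\mu t_j\quad(j\in F_2).\tag{9}$$

*Step 2: bound $U$.* Let $\ell=\lceil4Cq\rceil$. Sort $F_2$ by decreasing $\|h_j\|$ and cut it into consecutive batches $G_1,G_2,\dots$ of $\ell$ genes, the last possibly shorter. Take $G_1=\emptyset$ if $F_2=\emptyset$. Each norm in a batch is at most the average norm in the preceding batch, so by (9),
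$$\sum_{i\ge2}\|h_{G_i}\|\le\frac1{\sqrt\ell}\sum_{j\in F_2}\|h_j\|\le\frac{p_F}{\mu\sqrt\ell}.$$
The set $H=B_1\cup F_1\cup G_1$ has at most $2q+\ell\le q^*$ genes. Applying (2) to $H$ and to each later batch gives
$$\sqrt{c_*}\,\|h_{A_0}\|\le\frac{\|Xh_H\|}{\sqrt n}\le e+\sqrt{\frac{c^*}{\ell}}\,\frac{p_F}{\mu}.$$
Insert this into (8), and use $Cq/\ell\le1/4$ and $xy\le x^2+y^2/4$:
$$(1-\delta)^{1/\gamma}U\le\mu\sqrt{\frac q{c_*}}\,e+\frac{p_F}{2}\le\frac{\mu^2q}{c_*}+\frac U2.\tag{10}$$

*Step 3: count the small genes.* For $j\in F_2$, Proposition 3.1 and (9) give
$$\|g_j\|\ge\gamma p_j/t_j\ge\gamma\mu,\qquad c^*p_j\ge2(1-\gamma)(p_j/t_j)^2\ge2(1-\gamma)\mu^2 .$$
Consequently
$$\|g_j\|^2+2c^*p_j\ge(2-\gamma)^2\mu^2.\tag{11}$$
Since $g_{G_1}=X_{G_1}'(\Pi_{G_1}\xi-Xh)/n$, (2) and (5) give $\|g_{G_1}\|\le\sqrt{c^*}(e+\delta\sqrt{p_F})$. Summing (11) over $G_1$ yields
$$(2-\gamma)^2\mu^2|G_1|\le c^*\{(e+\delta\sqrt{p_F})^2+2p_F\}\le2c^*(1+\delta)^2U.$$
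By (10) and (3),
$$|G_1|\le\frac{(1+\delta)^2}{(2-\gamma)^2\{2(1-\delta)^{1/\gamma}-1\}}\,4Cq<4Cq\le\ell.$$
The first batch is not full, so it is all of $F_2$. Hence $|B_1|+|F_1|+|F_2|\le(2+4C)q$.

*Part 2.* Return to the original scale. The proof of part 1 shows that $q+|F|\le q^*$, so $\|h\|\le e/\sqrt{c_*}$ by (2). Now (6) and (7) give $e/2\le\sqrt{q^*R}+\lambda_n\eta_n\sqrt{D/c_*}$. Thus
$$\|h\|^2\le\frac{8D\lambda_n^2\eta_n^2}{c_*^2}+\frac{8q^*R}{c_*},$$
and $R=O_p(r_n^2)$ by Lemma 5.3. ∎

The excluded case $q=0$ is immediate when the upper bound in (2) holds for single genes, as it does for some $c^*$ with bounded covariates and weights. Then (5)–(7) give $U\le\delta U$, so $\hat\beta=0$ with probability tending to one.

*Proof of Theorem 5.2. Part 1.* By Theorem 5.1 and (A4),
$$\max_jN_j(h)\le\kappa a\sqrt M\,\|h\|=O_p(\lambda_n+r_n)=o_p\big(\lambda_n^{1/(2-\gamma)}\big).$$
A gene in $F$ has $t_j=N_j(h)$, so (4) shows that $F=\emptyset$ with probability tending to one. For $j\in B_1$, the condition $\eta_n=O(1)$ keeps $N_j(\beta_0)$ away from zero, so these genes are selected.

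*Part 2.* We have $\Sigma_1\succeq c_*I$, and the last term of $V$ is convex in $u$. So $V(\cdot\,;z)$ has a unique minimizer $\psi(z)$, and
$$V(u;z)-V(\psi(z);z)\ge c_*\|u-\psi(z)\|^2.\tag{12}$$
Adding (12) at $(u,z)=(\psi(z_2),z_1)$ and at $(\psi(z_1),z_2)$ gives $\|\psi(z_1)-\psi(z_2)\|\le\|z_1-z_2\|/c_*$.

For $u$ supported on $B_1$, let $V_n(u)=2n\{Q(\beta_0+u/\sqrt n)-Q(\beta_0)\}$. Uniformly for bounded $u$,
$$\sqrt n\big(\|\beta_{0jk}+u_{jk}/\sqrt n\|-\|\beta_{0jk}\|\big)\to\varphi_{jk}(u).$$
Moreover, $t^\gamma$ is differentiable at $N_j(\beta_0)>0$. Together with (1), this shows that $V_n(u)-V(u;Z_n)\to0$ in probability, uniformly on bounded sets.

On the event $F=\emptyset$, the vector $\hat u=\sqrt n\,h_{B_1}$ minimizes $V_n$, and (2) and (6) give
$$c_*\|\hat u\|\le2\|Z_n\|+2\sqrt n\lambda_n\eta_n\sqrt D.$$
So both $\hat u$ and $\psi(Z_n)$ are $O_p(1)$. By (12),
$$c_*\|\hat u-\psi(Z_n)\|^2\le V_n(\hat u)-V_n(\psi(Z_n))+o_p(1)\le o_p(1).$$
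Since $\psi$ is continuous, $\hat u\to\psi(Z)$ in distribution. ∎

### 5.2 Additional examples

These examples explain the four changes listed in Section 1 and are not used in the proofs. Throughout, $\gamma=1/2$, $c_j=1$, the intercepts are zero, and the weights use the factor $n^m$. The variables $z_0,z_1,\dots$ are independent random signs. The errors are independent of them and uniform on $[-1,1]$. There is no censoring unless stated.

**Example 1 (the size bound fails for pairs).** Take $M$ subtypes of equal size and $M+1$ one-SNP genes, with covariates $z_j+z_0/\sqrt{2(M+1)}$. Their covariance matrix $\Gamma$ has eigenvalues $1$ and $3/2$, so (A3) holds with $\kappa=1$ and $C=2$. The inverse $\Gamma^{-1}=I-\mathbf 1\mathbf 1'/\{3(M+1)\}$ has no zero entry.

Give gene $j\le M$ a coefficient $b>0$ in subtype $j$ only. Give gene $M+1$ the coefficient $1/M$ in every subtype. Then $q=2M$. With $\lambda_n=n^{-1/4}$, Theorem 5.1 gives $h=O_p(\lambda_n)$. In subtype $m$ we therefore have $g^m=-\Gamma h^m/M+o_p(\lambda_n)$. The first-order conditions give
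$$2g_{M+1,m}/\lambda_n=1+o_p(1),\qquad |2g_{jm}/\lambda_n|\le b^{-1/2}+o_p(1)\quad(j\le M).$$
So $-2h^m/(M\lambda_n)$ lies within $\sqrt{M/b}+o_p(1)$ of the last column of $\Gamma^{-1}$. For a large fixed $b$, every null pair is then selected with probability tending to one. The true pairs are selected by consistency. In total there are $M(M+1)$ selected pairs, which exceeds $(2+4C)q=20M$ when $M\ge20$.

**Example 2 (the ratio $\kappa$ cannot be ignored).** Let $M=q=1$. Genes $1,\dots,100$ have the single SNPs $z_1,\dots,z_{100}$. Gene 101 has a fixed number $D>10^6$ of SNPs. Its first SNP is $(z_1+\dots+z_{100})/10$, and its others are further independent signs. Let $\beta_0$ equal 1 at that first SNP and 0 elsewhere.

The covariance matrix of any 11 genes has eigenvalues within $1/\sqrt{10}<1/3$ of 1. Hence the printed Riesz condition holds with $c_*=2/3$, $c^*=4/3$ and rank $(3+4c^*/c_*)q=11$.

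Let $\tilde\beta$ equal $1/10$ on each of the first 100 genes and 0 on the last. Then $X\tilde\beta=X\beta_0$. The penalty at $\tilde\beta$ is $10^{3/2}\lambda_n$, which is less than the penalty $D^{1/4}\lambda_n$ at $\beta_0$. By continuity, adding $\tilde\beta-\beta_0$ strictly lowers $Q$ throughout a neighborhood of $\beta_0$ that depends on neither $n$ nor $\lambda_n$. Thus $\hat\beta$ is inconsistent for every choice of $\lambda_n$.

**Example 3 (nonvanishing $\lambda_n$).** Let $M=1$, with three one-SNP genes $z_1$, $z_2$ and $4(z_1+z_2)+z_3$. Take $\beta_0=(1,1,0)'$ and $\lambda_n=1$. The printed assumptions (A1)–(A4) hold. Uniformly on bounded sets, $Q(b)-L(\beta_0)$ converges in probability to
$$\tfrac12\{(b_1+4b_3-1)^2+(b_2+4b_3-1)^2+b_3^2\}+\sum_{j=1}^3|b_j|^{1/2}.$$
This is at least 1 when $b_3=0$, and equals $17/32$ at $(0,0,1/4)$. Since $\hat\beta=O_p(1)$, the null gene is selected with probability tending to one.

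To see that the error bound needs $\lambda_n^2$, keep only $z_1$ and $z_2$, fix $\lambda_n=\lambda$, and take $\beta_0=(b,0)'$. For large $b$, Theorem 5.1 gives $\|h\|\le b/2$ with probability tending to one. Proposition 3.1 then gives $h_1=-\lambda/(2\hat\beta_1^{1/2})+o_p(1)$. So $h_1^2\ge\lambda^2\eta_n^2/6+o_p(1)$, which contradicts the printed bound when $\lambda$ is large.

**Example 4 (unbounded gene sizes or weights).** Let $M=1$, with a single gene consisting of $z_1,\dots,z_d$. Take $\|\beta_0\|=1$ and $\lambda_n=Kr_n$. In both cases below, $\|X'X/n-I\|\to0$ in probability. If $\|h\|=O_p(r_n)$ held, the first-order condition would give
$$\|X'\xi\|/n=\|g+X'Xh/n\|=O_p(d^{1/4}r_n).\tag{13}$$

First let $d=\lceil n^{1/4}\rceil$. The left side of (13) has exact order $\sqrt{d/n}$, so (13) fails.

Next let $d=2$. Let the log censoring time be independent of everything else, equal to $3$ with probability $n^{-1/2}$ and to $-3$ otherwise. Since $|T_i^1|<3$, the weights are independent of the errors. They are spread equally over about $\sqrt n$ uncensored subjects. The left side of (13) now has exact order $n^{-1/4}$, so (13) fails again.
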